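# Uniform Switching Bounds for Continuous-Time Penalty Methods in Monotone Games With Piecewise Smooth Definable Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact penalty dynamics for generalized Nash equilibrium seeking are discontinuous, and an event-driven implementation presupposes that they switch finitely often. This article bounds the number of switches. We consider monotone games with convex constraints in which every cost and constraint is a continuous selection of finitely many $C^2$ functions definable in an o-minimal structure, for example polynomials. A trajectory of the $\ell_1$ or squared $\ell_2$ penalty dynamics that stays in a compact box switches at most $C(1+LT)$ times in time $T$, where $L$ bounds the second derivatives of the penalized pieces on the box. No constraint qualification, transversality, or analyticity is needed. For polynomial pieces, $C$ depends only on the degree and the numbers of players, constraints, and pieces. For piecewise affine constraints, the $\ell_1$ bound is independent of the penalty parameter. A similar bound, which also involves the gains, holds for consensus-based distributed dynamics. These results follow from a uniform switching theorem for definable one-sided Lipschitz inclusions with finitely many Lipschitz pieces.**

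***Index Terms*—Nash equilibrium seeking, nonsmooth analysis, o-minimal structures, penalty methods, Zeno behavior.**

## I. Introduction

### A. Literature Review

*1) Penalty Methods for Generalized Games:* Penalty methods let players handle coupled constraints without updating or exchanging multipliers [1]–[3]. For nonsmooth strongly monotone games satisfying a strong Slater condition, Sun and Hu [1] showed that an $\ell_1$ penalty flow with a large enough parameter converges exponentially to the normalized Nash equilibrium. They also gave distributed versions.

Two features of that work depend on how often the flow switches. First, [1, Remark 7] proposes computing trajectories by event detection, which is also how high-order methods for discontinuous systems retain their accuracy [4], [5]. Second, one scenario of [1, Remark 5] keeps the players informed of the signs of the shared constraints. Convergence does not imply that either task is finite. A discontinuous system can converge while switching infinitely often in finite time [6], which is called Zeno behavior.

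*2) Switching in Nonsmooth Systems:* Zeno behavior has been excluded for linear complementarity systems with the P-property [7] and for continuous conewise linear systems [8]. The closest uniform results are Sussmann's switching bounds for piecewise analytic fields [9] and Shen's robust bounds for Lipschitz piecewise analytic and piecewise affine systems [10], [11].

For discontinuous fields, there are results for bimodal affine systems [12] and refracting systems [13]. Nonexpansive piecewise constant systems are known to be subgradient flows of polyhedral functions [14]. Breakpoints of inclusions associated with linear and quadratic programs are studied in [15]. To our knowledge, these results do not give finiteness when a trajectory can slide on several curved surfaces with dependent normals. Convex constraints can produce this situation even under the Slater condition.

### B. Motivation and Contribution

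We ask how many discrete events a continuous-time penalty method requires, and which features of the game control that number. One might expect the number to grow without bound as constraints become tangent, as faces shrink, or as the initial state approaches a grazing trajectory. Within a family of games of fixed description complexity and bounded curvature, it does not.

The contributions are as follows.

1) Theorem 1 gives the bound $C(1+LT)$ for definable inclusions whose pieces are $L$-Lipschitz and which are one-sided Lipschitz with constant $L$. One constant $C$ serves an entire definable family and all initial states. The jumps may be arbitrarily large and the switching sets may be singular.

2) Theorem 2 gives this bound for both centralized penalty flows of monotone games with finitely many definable $C^2$ pieces. For strong monotonicity modulus $\mu$, relative accuracy $\epsilon$ costs at most $C(1+(L/\mu)\log(1/\epsilon))$ switches. This order is attained.

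3) Theorem 3 covers both distributed laws of [1] for the same class, with $C^1$ constraints for the squared penalty. It uses a rigidity property: in these games, a cost can fail to be differentiable in a player's own action at only finitely many values of that action.

4) Examples show that finiteness can fail for nonshared constraints, for uncoordinated subgradients, and for fields with non-Lipschitz pieces.

The proof is by compactness and gives no explicit value of $C$.

## II. Notations and Preliminaries

*Notations:* The Euclidean norm is $\|\cdot\|$, and $[a]_+=\max\{a,0\}$. The distance to a set $Z$ is $d_Z$, with $d_\emptyset=\infty$. The symbol $[a_i]_N$ denotes a stacked vector or a product of sets. The oscillation of a function is the diameter of its range.

The *number of switches* of a map $\chi$ on an interval is the supremum of the $q$ for which there are $t_0<\dots<t_q$ with $\chi(t_{a-1})\ne\chi(t_a)$ for all $a$. A *continuous selection* of finitely many functions, called its pieces, is a continuous function that agrees with one of them at each point.

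"Definable" refers to a fixed o-minimal expansion of the real field. One such structure contains all semialgebraic sets, the exponential, and all analytic functions restricted to compact boxes [17]. A definable family is a definable set or map with an additional variable $\theta$, which we usually suppress. Closures, dimensions, and derivatives are taken for fixed $\theta$.

The following facts hold in families and require no additional real constants [16], [17].

* **(D1)** Finitely many definable sets and maps admit a finite cylindrical decomposition into connected, locally closed $C^k$ cells, compatible with the sets, on which the maps are $C^k$.
* **(D2)** A point can be chosen definably from each nonempty member of a definable family.
* **(D3)** A nonempty definable $S\subset\mathbb R^n$ satisfies $\dim(\bar S\setminus S)<\dim S$. Its boundary has dimension less than $n$.
* **(D4)** A definable set is a finite union of sets that, after permuting coordinates, are graphs of $C^1$ maps on open subsets of $\mathbb R^k$, with derivatives bounded by a constant $M=M(n)$.

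Fact (D4) is a weak form of the decomposition in [18]. To obtain it, split each cell according to the largest Plücker coordinate of its tangent space, apply (D1) with the corresponding variables first, and induct on the dimension of the remainder.

## III. Problem Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R$ and solves

$$\min_{x_i} f_i(x)\quad\text{subject to}\quad g_l(x)\le0,\quad l=1,\dots,m. \tag{1}$$

The list includes private constraints, and an affine equality is written as two inequalities. Put $F(x)=[\partial_{x_i}f_i(x)]_N$ and

$$P_1=\sum_l[g_l]_+,\qquad P_2=\sum_l[g_l]_+^2. \tag{2}$$

The centralized dynamics of [1] are

$$\dot x\in-F(x)-\alpha\,\partial P(x),\qquad P\in\{P_1,P_2\},\quad\alpha>0. \tag{3}$$

Solutions are absolutely continuous and satisfy the inclusion almost everywhere.

*Assumption 1:* Each $f_i:\mathbb R^N\to\mathbb R$ is continuous and convex in $x_i$, each $g_l:\mathbb R^N\to\mathbb R$ is convex, and $F$ is monotone.

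*Assumption 2:* On an open box $U$, possibly $\mathbb R^N$, each $f_i$ and $g_l$ is a continuous selection of $s$ functions of class $C^2$. These pieces belong to fixed definable families.

The pieces may be arbitrary polynomials of degree at most $d$, with their coefficients as $\theta$. If $U$ is bounded, they may be any fixed real analytic functions on $\mathbb R^N$.

The *status* $\chi(x)$ records the signs of the $g_l(x)$ and which pieces agree with each $f_i$ and $g_l$ at $x$. We want to bound the number of switches of $\chi(x(t))$.

The pieces of $P$ are sums, over subsets of the constraints, of pieces of the $g_l$ or of their squares. Given a compact box $K\subset U$, let $\ell_f$ and $\ell_P$ bound the Hessian norms on $K$ of the pieces of the $f_i$ and of $P$. Set

$$L=\ell_f+\alpha\ell_P. \tag{4}$$

*Remark 1:* The constraints $x_1^2+2x_2^2\le x_3$ and $2x_1^2+x_2^2\le x_3$ satisfy the Slater condition, but their gradients change rank at the origin. Such points are allowed throughout.

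## IV. Centralized Dynamics and Switching Bounds

### A. Piecewise Lipschitz Inclusions

Given sets $R_1,\dots,R_p\subset K\subset\mathbb R^n$ and maps $b_j:K\to\mathbb R^n$, call $I(x)=\{j:x\in R_j\}$ the *mode* of $x$. Consider

$$\dot x\in\mathcal B(x):=\operatorname{conv}\{b_j(x):j\in I(x)\},\qquad x(t)\in K, \tag{5}$$

under the following hypotheses, where $L\ge0$.

* **(H1)** The $R_j$ are closed and their union $K$ is convex.
* **(H2)** Each $b_j$ is $L$-Lipschitz.
* **(H3)** $\langle b_j(x)-b_k(x'),x-x'\rangle\le L\|x-x'\|^2$ for $x\in R_j$ and $x'\in R_k$.

For a nonempty index set $I$, put $R_I=\bigcap_{j\in I}R_j$ and $\mathcal B_I(x)=\operatorname{conv}\{b_j(x):j\in I\}$. Let $v_I(x)$ be the least-norm point of $\mathcal B_I(x)$, which is continuous in $x$. Write $v(x)=v_{I(x)}(x)$.

A vector is *tangent* to $R_I$ at $x\in R_I$ if it is a limit of $(x_k-x)/t_k$ with $x_k\in R_I$ and $t_k\to0$.

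### B. Velocities and Mode Transitions

*Lemma 1:* Under (H1)–(H3), the following hold.

a) If $V$ is tangent to $R_I$ at $x$, then $V\perp\mathcal B_I(x)-\mathcal B_I(x)$. Hence $v_I(x)$ is the projection of $V$ onto $\mathcal B_I(x)$.

b) Let $V,V'$ be tangent to $R_I$ at $x,x'$, and suppose that $V-V'=\kappa(x-x')+\eta$ with $\kappa\in\mathbb R$. With $v=v_I(x)$, $v'=v_I(x')$, and $r=\|x-x'\|$,

$$\|v-v'\|\le\|\eta\|+\sqrt{Lr\big(\|v-V\|+\|v'-V'\|+3|\kappa|r\big)}. \tag{6}$$

c) Let $z_1,\dots,z_q,z_{q+1}=z_1$ have mutual distances at most $r$. If $z_a,z_{a+1}\in R_{I_a}$ and $v_a\in\mathcal B_{I_a}(z_a)$, then

$$\Big|\sum_{a=1}^q\langle v_a,z_{a+1}-z_a\rangle\Big|\le3qLr^2. \tag{7}$$

*Proof:* See Appendix A. ■

Part c) is an approximate version of the conservation property found for piecewise constant fields in [14]. Next, define the closed transition sets

$$T_{IJ}=\{x\in R_{I\cup J}:v_J(x)=v_{I\cup J}(x)\}.$$

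*Lemma 2:* Under (H1)–(H3), every solution of (5) has the following properties.

a) $\dot x=v(x)$ almost everywhere, and $\|v(x(t'))\|\le e^{L(t'-t)}\|v(x(t))\|$ whenever $t\le t'$.

b) For $t_1<t_2$, there is a chain of modes from $I(x(t_1))$ to $I(x(t_2))$, all occurring on $[t_1,t_2]$, such that the solution meets $T_{IJ}$ on $[t_1,t_2]$ for each consecutive pair $(I,J)$.

*Proof:* See Appendix B. ■

Part a) is classical for maximal monotone flows [19]. Neither part assumes that switching times are isolated.

### C. Main Result

*Theorem 1:* Let $K$, $R_j$, $b_j$, and $A\subset\mathbb R^n$ be definable families. There is a constant $C$, depending only on these families, with the following property. For every parameter $\theta$ and every $L\ge0$ satisfying (H1)–(H3), and every solution of (5) on $[0,T]$, the indicator $\mathbf 1_A(x(t))$ has at most $C(1+LT)$ switches.

*Proof:* See Appendix D. ■

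The proof examines short arcs with more and more switches. An induction on dimension confines them to a thin tube around a smooth set. The modes that keep recurring form a cycle. Each transition lowers the speed relative to the moving switching set, and (7) shows that this loss cannot be recovered around the cycle. All recurring modes therefore have nearly the same velocity, which prevents oscillation across the tube.

*Theorem 2:* Under Assumptions 1 and 2, there is a constant $C$ such that, along every solution of (3) that stays in a compact box $K\subset U$ on $[0,T]$, the status has at most

$$C(1+LT) \tag{8}$$

switches, with $L$ given by (4). The constant depends only on $N,m,s$ and the definable families of pieces. For polynomial pieces, $C=C(N,m,s,d)$.

Moreover, for every integer $k\ge1$, the solution is $C^k$ except at no more than $C_k(1+LT)$ times, where $C_k$ depends only on $k$ and the same data.

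*Proof:* See Appendix E. ■

*Remark 2:* If the constraints have affine pieces and $P=P_1$, then $\ell_P=0$. The bound is then independent of $\alpha$ and of all constraint coefficients. If the costs also have quadratic pieces, it is independent of $K$ and holds for every initial state.

### D. Switches Needed to Reach a Given Accuracy

Suppose that $F$ is strongly monotone with modulus $\mu$, and let $\bar x$ be the unique equilibrium of (3). If $P=P_1$, the feasible set is nonempty and compact, the strong Slater condition holds, and $\alpha$ is large enough, then $\bar x$ is the normalized Nash equilibrium [1, Lemma 3].

*Corollary 1:* Let Assumptions 1 and 2 hold, let $F$ be strongly monotone with modulus $\mu$, and let $K$ contain the closed ball centered at $\bar x$ through $x(0)$. For $0<\epsilon<1$, the solution of (3) reaches $\|x-\bar x\|\le\epsilon\|x(0)-\bar x\|$ after at most

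$$C\Big(1+\frac L\mu\log\frac1\epsilon\Big)$$

switches. Its velocity $v(x(t))$, the least-norm element of the right-hand side of (3), has total variation at most $C(1+L/\mu)\|v(x(0))\|$ on $[0,\infty)$. Here $C$ depends on the same data as in Theorem 2.

*Proof:* See Appendix E. ■

## V. Distributed Dynamics and Switching Bounds

### A. Estimates and Private Kinks

In [1], player $i$ keeps an estimate $y_i\in\mathbb R^N$ with $y_{ii}=x_i$, and runs

$$\dot y_{ij}=-w_{ij}\sum_k a_{ik}(y_{ij}-y_{kj}),\qquad j\ne i, \tag{9}$$

where $w_{ij}>0$ and $a_{ik}\ge0$. Let $\bar k=\operatorname{diag}(\bar k_i)$ with $\bar k_i>0$. When a common subgradient of the penalty is available at the true action, the actions follow

$$\dot x\in-\bar k\big([\partial_{x_i}f_i(y_i)]_N+\alpha\,\partial P_1(x)\big). \tag{10}$$

Otherwise, for $C^1$ constraints, they follow

$$\dot x\in-\bar k\,[\partial_{x_i}f_i(y_i)+\alpha\nabla_{x_i}P_2(y_i)]_N. \tag{11}$$

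The players evaluate their subgradients at different points, so (H3) does not follow directly from monotonicity. The next lemma supplies it.

*Lemma 3:* Under Assumptions 1 and 2, there are finite sets $S_i\subset\mathbb R$ such that $\partial_{x_i}f_i(x)$ is a singleton whenever $x\in U$ and $x_i\notin S_i$. Moreover, for $x,x'\in K$, $r\in\partial_{x_i}f_i(x)$, and $r'\in\partial_{x_i}f_i(x')$,

$$(r-r')(x_i-x_i')\ge-\ell_f\|x-x'\|^2. \tag{12}$$

*Proof:* See Appendix F. ■

### B. Main Result

*Theorem 3:* Let Assumptions 1 and 2 hold. Consider a solution of (9) and (10), or of (9) and (11) with $C^1$ constraints, for which all $y_i$ stay in a compact box $K\subset U$ on $[0,T]$. Then $(\chi(x),\chi(y_1),\dots,\chi(y_N))$ has at most $C(1+L_dT)$ switches, where

$$L_d=L\max_i\bar k_i+\max_{i,j,k}w_{ij}a_{ik}.$$

The constant $C$ depends on the same data as in Theorem 2. In particular, it is independent of the graph, the gains, and the initial state.

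*Proof:* See Appendix F. ■

*Remark 3:* Suppose that the shared constraints are affine and that a monitor announces their signs only when they change. Under the hypotheses of Theorem 3, it sends at most $C(1+L_dT)$ updates. The sign information assumed in [1, Remark 5] thus has a finite average bit rate.

## VI. Examples

*Example 1 (the order is attained):* For $\omega\ge1$, let

$$f_1=\tfrac12x_1^2+\omega x_1x_2,\quad f_2=\tfrac12x_2^2-\omega x_1x_2,\quad f_3=\tfrac12x_3^2-x_1x_3,$$

with the constraint $x_3\le0$ and $P=P_1$. We may take $\mu=1/2$ and $L=2\omega$. For every $\alpha$,

$$x(t)=e^{-t}\big(\cos\omega t,\ \sin\omega t,\ (\sin\omega t-1)/\omega\big)$$

solves (3), and the constraint is active once per period. Thus the orders $LT$ and $(L/\mu)\log(1/\epsilon)$ cannot be improved.

*Example 2 (nonshared constraints):* Let $f_i=x_i^2/2$ for $i=1,2$. Player 1 penalizes only $a=x_1+2x_2=0$, and player 2 only $b=x_2-2x_1=0$. The $\ell_1$ dynamics give

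$$\dot a=-a-\alpha(\operatorname{sgn}a+2\operatorname{sgn}b),\qquad\dot b=-b+\alpha(2\operatorname{sgn}a-\operatorname{sgn}b).$$

This is a damped form of Filippov's spiral [6]. Away from the origin, $r=|a|+|b|$ satisfies $\dot r=-r-2\alpha$, so it vanishes linearly at a finite time. The angular velocity of $(a,b)$ is at least $\alpha/r$, whose integral diverges. Every nonzero solution is Zeno.

*Example 3 (uncoordinated subgradients):* Keep these costs, and take $\alpha=1$ and $P_1=|x_1+x_2|+[x_1]_+$. Replace $\partial P_1$ in (3) by the product of its partial subdifferentials, which amounts to dropping [1, condition (4)]. Every curve $(c,-c)$ with $c\le0$ and $|\dot c+c|\le1$ is then a solution. The choice $c=-t^4\sin^2(1/t)$ switches infinitely often near $t=0$.

*Example 4 (non-Lipschitz pieces):* Let $J$ be the planar rotation by $\pi/2$, and let $b(x)=-\|x\|^{-1/2}(x+Jx)$ with $b(0)=0$. This field is continuous and semialgebraic. In the polar frame, the symmetric part of $-\nabla b$ is

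$$\|x\|^{-1/2}\begin{pmatrix}1/2&-1/4\\-1/4&1\end{pmatrix}\succ0,$$

so (H3) holds with $L=0$. The radius satisfies $\dot r=-\sqrt r$, and the angular speed is $r^{-1/2}$. Solutions make infinitely many turns in finite time. Hence (H2) cannot be weakened to Hölder continuity.

## VII. Conclusion

For monotone games with finitely many definable $C^2$ pieces, bounded penalty trajectories switch at an average rate controlled by curvature and description complexity. Degenerate constraint geometry does not affect the bound.

Three questions remain open here. One is the growth of $C$ with dimension and degree. Another is whether Theorem 3, measured on the slow time scale, can be made uniform as the consensus dynamics become arbitrarily fast. The third concerns kinks, such as that of the Euclidean norm, that are not finite selections of smooth functions.

## Appendix

### A. Proof of Lemma 1

For $x,x'\in R_I$, $b\in\mathcal B_I(x)$, and $b'\in\mathcal B_I(x')$,

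$$|\langle b-b',x-x'\rangle|\le3L\|x-x'\|^2. \tag{13}$$

The upper bound follows from (H3). For the lower bound, apply (H3) to $b_k(x)$ and $b_j(x')$, then use (H2) twice to exchange the arguments.

*a)* By (13), $|\langle b-\tilde b,x_k-x\rangle|\le6L\|x_k-x\|^2$ for $b,\tilde b\in\mathcal B_I(x)$. Divide by $|t_k|$ and pass to the limit. It follows that $\|b-V\|^2-\|b\|^2$ is constant on $\mathcal B_I(x)$.

*b)* The sets $\mathcal B_I(x)$ and $\mathcal B_I(x')$ are within Hausdorff distance $Lr$. The projection inequalities therefore give

$$\langle V-v,v'-v\rangle\le Lr\|V-v\|,\qquad\langle V'-v',v-v'\rangle\le Lr\|V'-v'\|.$$

Adding them and using (13),

$$\|v-v'\|^2\le\|\eta\|\|v-v'\|+Lr\big(\|V-v\|+\|V'-v'\|+3|\kappa|r\big),$$

which implies (6).

*c)* By a), the line integral of $\mathcal B$ along a piecewise $C^1$ path does not depend on the selection. Decompose a planar triangle in $K$ into cells compatible with the $R_j$. On each two-dimensional cell, apply Green's formula to a field $b_j$ whose region contains that cell. Contributions from common edges cancel by a). The circulation around the triangle is thus at most $2L$ times its area in absolute value. For the polygon $z_1,\dots,z_q$, it is at most $qLr^2$.

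For $b\in\mathcal B(z)$ at an interior point $z$ of $[z_a,z_{a+1}]$, apply (H3) at both endpoints and use (H2). This gives $|\langle b-v_a,z_{a+1}-z_a\rangle|\le2Lr^2$. Summing over the edges proves (7). ■

### B. Proof of Lemma 2

*a)* Almost every time is a nonisolated point of the set of times having the same mode $I$. At such a time, $\dot x\in\mathcal B_I(x)$ is tangent to $R_I$, so $\dot x=v(x)$ by Lemma 1a).

By (H3) and Grönwall's inequality, as $h\downarrow0$,

$$\|x(t+h)-x(t)\|\le(h+o(h))\|v(x(t))\|,$$

$$\|x(t'+h)-x(t')\|\le e^{L(t'-t)}\|x(t+h)-x(t)\|.$$

This proves the speed bound for almost every $t'>t$. It extends to every $t'$ because $\mathcal B$ has a closed graph. The argument is also valid when (H3) holds with a negative constant.

*b)* Suppose that mode $I$ occurs at times increasing to $t$. Then $I\subset J:=I(x(t))$, so $x(t)\in T_{IJ}$.

Suppose instead that mode $J$ occurs at times decreasing to $t$. Then $J\subset I:=I(x(t))$, and a) gives $\|v_J(x(t))\|\le\|v_I(x(t))\|$. These two vectors are therefore equal, and again $x(t)\in T_{IJ}$.

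If some mode on $[t_1,t_2]$ is not reachable by a chain, let $t$ be the infimum of the times having such a mode. The mode at $t$ is reachable, either trivially or by the first observation. An unreachable mode then accumulates at $t$ from the right, contradicting the second observation. ■

### C. A Lemma on Directions

*Lemma 4:* Let $0<\epsilon\le1/64$ and let $e$ be a unit vector. On a compact interval, let $W$ be absolutely continuous and let $\lambda\ge0$ be integrable. Suppose that, almost everywhere on $\{W\ne0\}$,

$$\|\dot W-\lambda e\|\le\epsilon\lambda+\|W\|\dot G, \tag{14}$$

where $G$ is locally absolutely continuous on that set and has oscillation at most $\epsilon$. Put $\omega=W/\|W\|$.

a) The zero set of $W$ is connected or empty.

b) If $W\ne0$ on $[t_1,t_2]$ and $\|\omega(t_2)-\omega(t_1)\|\le\epsilon$, then $\|\omega(t)-\omega(t_1)\|\le9\epsilon^{1/4}$ throughout $[t_1,t_2]$.

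*Proof:* Put $\delta=\sqrt\epsilon$, $\gamma=\langle\omega,e\rangle$, $\dot\tau=\lambda/\|W\|$, and $E=\epsilon\dot\tau+\dot G\ge0$. Then

$$\dot\gamma\ge(1-\gamma^2)\dot\tau-E,\qquad\|\dot\omega\|\le\dot\tau+E,\qquad\Big|\frac d{dt}\log\|W\|-\gamma\dot\tau\Big|\le E.$$

On any interval with $W\ne0$, we have $\int E\le\epsilon(\Delta\tau+1)$, where $\Delta$ denotes the increment. The variations of $\omega$ and $\log\|W\|$ are thus at most $2\Delta\tau+\epsilon$. If $|\gamma|\le1-\delta$ on the interval, then

$$\Delta\gamma\ge\tfrac12\delta\Delta\tau-\epsilon. \tag{15}$$

Let $\bar\gamma$ be $\gamma$ clipped to $[-1+\delta,1-\delta]$. By (15), $\bar\gamma$ never drops by more than $\epsilon$ while $W\ne0$.

*a)* Suppose that $W$ is nonzero on an open interval and vanishes at both ends. There are times arbitrarily near the left end with $\gamma\ge-1/4$, since otherwise $\log\|W\|$ could not rise from $-\infty$. Similarly, $\gamma\le1/4$ at times arbitrarily near the right end. Hence $|\gamma|\le1/2$ throughout. By (15), $\Delta\tau$ is bounded, and so is $\log\|W\|$. This is a contradiction.

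*b)* If $|\gamma|\le1-\delta$ throughout, then (15) gives $\Delta\tau\le4\delta$, and the variation of $\omega$ is at most $9\delta$. Otherwise, $\bar\gamma$ attains one of its extreme values and has oscillation at most $3\epsilon\le\delta$. Then $\gamma\ge1-2\delta$ throughout or $\gamma\le-1+2\delta$ throughout. So $\omega$ stays within $2\sqrt\delta$ of $e$ or of $-e$. ■

### D. Proof of Theorem 1

**Step 1: A limiting sequence of arcs.** Suppose that the theorem is false. For each $\nu$, take a solution with more than $\nu^2(1+LT)$ switches and divide its time interval into $\lceil\nu(1+LT)\rceil$ equal parts. Choosing one part gives parameters $\theta_\nu,L_\nu$ and arcs $x_\nu$ on compact intervals $J_\nu$, such that $L_\nu|J_\nu|\to0$ and the switch counts tend to infinity. Infinite counts are allowed.

From now on, "definable" means definable from the given families and the ordered field operations, without further real constants. There are countably many such sets. All constants used to define sets below are rational.

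A *restriction* of the sequence is obtained by passing to a subsequence and to compact subintervals whose switch counts still tend to infinity. A definable set of pairs $(\theta,x)$ is *avoided* if the arcs miss it for all large $\nu$. It is *persistent* if no restriction avoids it.

Enumerate the definable sets, restrict to avoid each one whenever possible, and take a diagonal sequence. Every definable set is now avoided or persistent. The arcs can be cut into any fixed number of consecutive parts whose switch counts all tend to infinity. Consequently:

**(R)** Any finite list of persistent sets is visited in the listed order for all large $\nu$.

We suppress $\nu$. "Eventually" means on the whole arc for all large $\nu$, and all limits are uniform on the arcs. A *persistent value* of a definable function is a point all of whose rational neighborhoods have persistent preimages. A function with values in a compact space approaches its set of persistent values. It converges exactly when that set is a singleton.

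Call a closed definable set $Z$, eventually nonempty, *good* if one of the following holds:

* eventually $x\in Z$;
* eventually $x\notin Z$, and $d_Y(x)/d_Z(x)$ converges in $[0,\infty]$ for every definable $Y$.

We show that every such $Z$ of dimension less than $n$ is good. To see that this suffices, take a cell decomposition compatible with $A$. A lower-dimensional cell is a difference of two closed sets of dimension less than $n$. The arcs therefore eventually stay in that cell or avoid it. If they avoid all such cells, each arc stays in one open cell by connectedness. In either case, $\mathbf 1_A$ is constant on each late arc, a contradiction.

**Step 2: Reduction to a thin tube.** We induct on $k=\dim Z$, starting with $k=0$, where no induction hypothesis is needed.

A finite union of good sets is good: either the arcs stay in one member, or the distance to the union is asymptotic to the distance to one member. By (D4), we may therefore assume that $Z$ is the closure of the graph of a $C^1$ map $\xi:O\to\mathbb R^{n-k}$, with $O\subset\mathbb R^k$ open and $\|\nabla\xi\|\le M$.

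Let $Z'\subset Z$ be closed and of smaller dimension. If eventually $x\in Z'$, or if $d_Z/d_{Z'}$ has a positive limit, then $Z$ is good by induction. So assume that, for every such $Z'$, eventually $x\notin Z'$ and $d_Z=o(d_{Z'})$.

Write $x=(u,y)$, $z=(u,\xi(u))$, and $w=y-\xi(u)$. We identify $c\in\mathbb R^{n-k}$ with $(0,c)$. We claim that eventually $u\in O$ and, for every definable $E\subset\mathbb R^k$ of dimension less than $k$,

$$d_E(u)>0,\qquad\|w\|=o(d_E(u)),\qquad d_Z(x)\le\|w\|\le(1+M)d_Z(x). \tag{16}$$

Enlarge $E$ to a closed set containing the boundary of $O$, and let $Z'$ be the part of $Z$ over $E$. By (D3), $\dim Z'<k$. A nearest point of $Z$ to $x$ lies over some $u^\circ\in O\setminus E$. On the ball of radius $d_E(u^\circ)$ about $u^\circ$, the map $\xi$ is $M$-Lipschitz. Hence

$$d_{Z'}(x)\le d_Z(x)+(1+M)d_E(u^\circ).$$

Thus $d_Z(x)=o(d_E(u^\circ))$, and (16) follows.

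A *base function* is a definable function of $(\theta,u)$ that is eventually defined. A nonnegative base function $r$ is *reached* if $\{\|w\|\ge r\}$ is persistent. The zero function is reached. For reached $r$, write $W=(w,r)$. We record three consequences of (16).

**(B1)** Each definable condition on $(\theta,u)$ is eventually true or eventually false, because $u$ avoids its boundary. Hence base functions have eventual signs and limits in $[-\infty,\infty]$, and are $C^2$ near $u$. The maximum of finitely many reached functions is reached.

For reached $r$, the limit of $r/d_E(u)$ must be zero, so $\|W\|=o(d_E(u))$. An eventually true condition on $(\theta,u)$ therefore holds on an open ball about $u$ whose radius is much larger than $\|W\|$.

**(B2)** If $s\ge0$ is a base function, then either $\nabla s\to0$, or eventually $s\ge c\,d_E(u)$ for some $c>0$ and some $E$ as in (16). Indeed, suppose that a partial derivative has constant sign and modulus at least $c$. Follow that coordinate downhill to the boundary of the set where this holds and $s\ge0$. In particular, $\nabla r\to0$ for every reached $r$.

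**(B3)** If $h$ is a bounded base function, then $\|W\|\|\nabla h\|\to0$. For this, note that a $C^2$ function $g$ on $(-d,d)$ whose first two derivatives do not change sign satisfies

$$|g'(0)|\le(\operatorname{osc}g)/d. \tag{17}$$

Apply (17) in each coordinate on the ball supplied by (B1).

Steps 3–5 prove the following statement.

*Claim:* For every $\delta>0$ and every reached $r_0$, there is a reached $r\ge r_0$ such that either $W=0$ eventually, or $W\ne0$ eventually and the persistent values of $W/\|W\|$ have diameter at most $\delta$.

**Step 3: Velocities around a cycle.** Form a directed graph whose vertices are the persistent modes, with an edge $I\to J$ when $T_{IJ}$ is persistent. By (R) and Lemma 2b), this graph is strongly connected. Choose a closed walk

$$I_0\to I_1\to\dots\to I_q=I_0,\qquad q\ge1,$$

through all its vertices. Loops are allowed, and indices are cyclic. Below, $C$ depends only on $n$ and $q$, while $C_\epsilon$ may also depend on $\epsilon$. Neither depends on the choice of $r$.

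By (B1) and (D2), we can choose a base function $c_a$ of least norm subject to

$$z_a:=z+c_a\in T_{I_{a-1}I_a}.$$

Whenever the arc visits this transition set, $\|c_a\|\le\|w\|$. Hence $\bar c=\max_a\|c_a\|$ is reached. Put

$$v_a^-=v_{I_{a-1}}(z_a),\qquad v_a^+=v_{I_a}(z_a),\qquad v_*=v_1^+.$$

Let $\beta$ be the $u$-component of $v_*$, and define $\mathsf Dh=(\nabla_uh)\beta$. Then $v_*-\mathsf Dz=(0,\pi)$ for a base function $\pi$. The vector $V_a=\mathsf Dz_a$ is tangent to $R_{I_{a-1}\cup I_a}$ at $z_a$.

Take any reached $r\ge\bar c$. Put $h_a=c_a/r$ and $\kappa=\mathsf Dr/r$, both taken to be zero if $r=0$. Then

$$V_a=\mathsf Dz+\kappa c_a+r\mathsf Dh_a.$$

Define

$$\Lambda=(\pi,\mathsf Dr),\qquad\lambda=\|\Lambda\|,\qquad\sigma_0=r\Big(L+\sum_a\|\mathsf Dh_a\|\Big),$$

$$\Delta=\max_{a,\pm}\|v_a^\pm-v_*\|,\qquad S=\lambda+\sigma_0+\Delta.$$

Both $z_a$ and $z_{a+1}$ lie in $R_{I_a}$, and $|\kappa|r\le\lambda$. Thus (6) gives

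$$\|v_a^+-v_{a+1}^-\|\le C\sqrt{\sigma_0S}. \tag{18}$$

By Lemma 1a) and the definition of the transition set, $v_a^+$ is the projection of $V_a$ onto a convex set containing $v_a^-$. Therefore

$$\|v_a^--v_a^+\|^2\le\|v_a^--V_a\|^2-\|v_a^+-V_a\|^2.$$

Summing around the cycle,

$$\begin{aligned}\sum_a\|v_a^--v_a^+\|^2\le{}&\sum_a\big(\|v_{a+1}^--\mathsf Dz\|^2-\|v_a^+-\mathsf Dz\|^2\big)\\&+2r\sum_a\langle v_a^+-v_a^-,\mathsf Dh_a\rangle+2\kappa\sum_a\langle v_a^+-v_a^-,c_a\rangle.\end{aligned} \tag{19}$$

The first term on the right is at most $CS\sqrt{\sigma_0S}$ by (18), and the second is at most $CS\sigma_0$. The last sum equals

$$-\sum_a\langle v_a^+,z_{a+1}-z_a\rangle+\sum_a\langle v_a^+-v_{a+1}^-,c_{a+1}\rangle.$$

By (7) and (18), its modulus is at most $Cr\sqrt{\sigma_0S}$. The right-hand side of (19) is therefore at most $CS^{3/2}\sigma_0^{1/2}$.

Together with (18), this yields $\Delta\le CS^{3/4}\sigma_0^{1/4}$. By Young's inequality, for each rational $\epsilon\in(0,1/4)$,

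$$\Delta\le\epsilon\lambda+C_\epsilon\sigma_0. \tag{20}$$

**Step 4: Velocities on the arcs.** For $\rho\ge\bar c$, choose definably a point $\hat c_a(u,\rho)$ that maximizes $\|v_{I_a}(z+c)-v_a^+\|$ over the nonempty compact set

$$\{c:\|c\|\le\rho,\ z+c\in R_{I_a}\}.$$

Let $\epsilon'>0$ be a small rational number, to be chosen in terms of $\epsilon,n,q$. We now choose $r$ and functions $\hat h_a$.

*Case 1: Some reached $r_1$ has $2r_1$ not reached.* Put $r=\max\{r_0,r_1,\bar c\}$. Then $\|w\|<2r$ eventually. Set

$$\hat h_a=\hat c_a(u,2r)/r,\qquad\hat z_a=z+r\hat h_a.$$

The $\hat h_a$ are bounded base functions, and

$$\mathsf D\hat z_a-V_a=\kappa(\hat z_a-z_a)+r(\mathsf D\hat h_a-\mathsf Dh_a). \tag{21}$$

*Case 2: Every positive rational multiple of a reached function is reached.* For $\rho>\bar c$, put $\hat h_a(u,\rho)=\hat c_a(u,\rho)/\rho$. Choose a cell decomposition of this region so that, on cells with open fibers in $(u,\rho)$, each component $h$ of each $\hat h_a$ has these properties:

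* it is $C^2$ and has oscillation at most $\epsilon'$;
* its first partial derivatives, its pure second partial derivatives, and $\mathsf Dh$ have constant signs.

Here $\mathsf D$ acts at fixed $\rho$. Over the base cell containing $u$, the bands of the decomposition are separated by base functions, the lowest being $\bar c$. Let $r_-$ be the largest reached one, and let $r_+$ be the next, possibly $\infty$. Put $r=\max\{r_0,r_-/\epsilon\}$, which is reached.

No positive multiple of $r_+$ is reached, so $\|W\|=o(r_+)$. At a time when $W\ne0$, put $\rho=\|W\|$. For $\|u'-u\|\le\rho$, (B1) and (B2) give

$$r_-(u')\le\rho/2,\qquad r_+(u')\ge2\rho.$$

For the first inequality, use $r_-(u)\le\rho/4$ and $\nabla r_-\to0$. For the second, the two alternatives in (B2) give $r_+(u')\ge r_+(u)-\rho$ or $r_+(u')\ge c(d_E(u)-\rho)$.

The ball of radius $\rho/4$ about $(u,\rho)$ thus lies in the band between $r_-$ and $r_+$. By (17), $\rho\|\nabla_{u,\rho}\hat h_a\|\le C\epsilon'$ at its center. Set $\hat z_a=z+\rho\hat h_a$. Since $\|h_a\|\le\epsilon$,

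$$\|\mathsf D\hat z_a-V_a\|\le\rho\|\mathsf D\hat h_a\|+r\|\mathsf Dh_a\|+\epsilon\lambda. \tag{22}$$

*Both cases.* Let $\mathcal H$ be the list of scalar components of all $h_a$ and $\hat h_a$, evaluated at $(u,\|W\|)$. Its length is at most $2nq$. By the construction, (B1), and (B3), each $h\in\mathcal H$ eventually satisfies, on $\{W\ne0\}$,

$$\operatorname{osc}h\le\epsilon',\qquad\|W\|\|\nabla_{u,\rho}h\|\le C\epsilon',\qquad\mathsf Dh\text{ has constant sign}. \tag{23}$$

Put $\sigma=\|W\|(L+\sum_{h\in\mathcal H}|\mathsf Dh|)\ge\sigma_0$ and $\hat\Delta=\max_a\|v_{I_a}(\hat z_a)-v_a^+\|$. The vector $\mathsf D\hat z_a$ is tangent to $R_{I_a}$. Apply (6) to $\hat z_a$ and $z_a$, using (21) in Case 1, and (22) with coefficient $\kappa=0$ in Case 2. This gives

$$\hat\Delta\le\epsilon\lambda+C\sigma+C\sqrt{\sigma(\lambda+\sigma+\Delta+\hat\Delta)}.$$

Eventually the mode of $x$ is always one of the $I_a$. By the choice of $\hat c_a$, we have $\|v(x)-v_*\|\le\Delta+\hat\Delta$. Lemma 2a), (20), and Young's inequality now yield

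$$\|\dot x-v_*\|\le C\epsilon\lambda+C_\epsilon\sigma \tag{24}$$

almost everywhere on $\{W\ne0\}$.

**Step 5: Proof of the Claim.** Eventually $\|\nabla r\|\le1$, and $\|\nabla\xi\|\le M$. Differentiating $W=(y-\xi(u),r(u))$ gives

$$\|\dot W-\Lambda\|\le C\|\dot x-v_*\|. \tag{25}$$

Define

$$H(t)=Lt+\sum_{h\in\mathcal H}\operatorname{sgn}(\mathsf Dh)\,h(u(t),\|W(t)\|).$$

By (23) and $L_\nu|J_\nu|\to0$, its oscillation is eventually at most $C\epsilon'$. The chain rule, (23), and (25) give

$$\sigma\le\|W\|\dot H+C\epsilon'\big(\|\dot x-v_*\|+\lambda\big).$$

Insert this into (24), and take $\epsilon'$ small compared with $\epsilon/C_\epsilon$. After absorbing the term $\|\dot x-v_*\|$, we obtain

$$\|\dot W-\Lambda\|\le C\epsilon\lambda+\|W\|\dot G,$$

where $G$ is a constant multiple of $H$ with oscillation at most $\epsilon$.

By (B1), either $\Lambda=0$ eventually or $\Lambda/\lambda$ converges to a unit vector. Thus (14) holds with $C\epsilon$ in place of $\epsilon$.

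Take $\epsilon$ small. By Lemma 4a) and (R), the sets $\{W=0\}$ and $\{W\ne0\}$ cannot both be persistent. Suppose that $W\ne0$ eventually, and let $\omega_1,\omega_2$ be persistent values of $W/\|W\|$. By (R), the direction passes arbitrarily near $\omega_1,\omega_2,\omega_1$ in that order. Lemma 4b) gives $\|\omega_1-\omega_2\|\le C\epsilon^{1/4}$. This proves the Claim.

**Step 6: The set $Z$ is good.** If the first alternative of the Claim ever occurs, then $x\in Z$ eventually. Assume that it never does.

Since $r$ is reached, some persistent value of $W/\|W\|$ has a $w$-component of norm at least $1/\sqrt2$. For $\delta\le1/10$, it follows that $w\ne0$ eventually and that the persistent values of $(w,r)/\|w\|$ have diameter at most $C\delta$. The same holds for $(w,r_0)/\|w\|$, because $r_0/r$ converges in $[0,1]$ unless both functions vanish.

As $\delta$ is arbitrary, $w/\|w\|$ converges to a unit vector $e$, and $r_0/\|w\|$ converges for every reached $r_0$. More generally, $s/\|w\|$ converges in $[0,\infty]$ for every base function $s\ge0$. Indeed, either a positive multiple of $s$ is reached, or this ratio tends to infinity.

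Let $Y$ be definable, and suppose that $d_Y(x)/\|w\|$ has two persistent values. Choose a rational $c$ strictly between them. For a rational vector $e'$ close to $e$, put

$$\Gamma(u,\rho)=d_Y(z+\rho e')/\rho.$$

Since $d_Y$ is 1-Lipschitz, $\Gamma(u,\|w\|)$ also has persistent values on both sides of $c$. The positive boundary points of $\{\rho>0:\Gamma(u,\rho)\le c\}$ are finitely many base functions $s_i$, and $\Gamma(u,s_i)=c$.

If some $s_i/\|w\|\to1$, then $\Gamma(u,\|w\|)\to c$. Otherwise, $\|w\|$ eventually stays in one interval cut out by the $s_i$, so $\Gamma(u,\|w\|)$ stays on one side of $c$. Both conclusions are contradictions.

Hence $d_Y(x)/\|w\|$ converges for every definable $Y$. For $Y=Z$, the limit is positive and finite by (16). Thus $Z$ is good, which completes the induction and the proof. ■

### E. Proofs of Theorem 2 and Corollary 1

The continuous selections in Assumption 2 are themselves definable. Take a cell decomposition of $(\theta,x)$-space compatible with all equalities between pieces. On each connected cell fiber, a continuous selection agrees with a single piece. All selections are therefore described by finitely many additional discrete parameters.

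For each choice $j$ of one piece of every $f_i$ and one piece of $P$, let $O_j\subset U$ be the interior of the set where these pieces agree with their functions. The union of the $O_j$ is dense in $U$. Define

$$b_j=-[\nabla_{x_i}f_i^j]_N-\alpha\nabla P^j,\qquad R_j=K\cap\bar O_j.$$

The right-hand side $\mathcal G$ of (3) has a closed graph, so $b_j(x)\in\mathcal G(x)$ on $U\cap\bar O_j$. Thus (H1) holds, (H2) holds with constant $\sqrt N L$, and (H3) holds with constant zero.

To identify $\mathcal G$ with $\mathcal B$, let $x\in K$, $b\in\mathcal G(x)$, and $e\in\mathbb R^N$. Some $\bar O_j$ contains points $x+t_ke$ with $t_k\downarrow0$. The one-sided Lipschitz inequality gives $\langle b_j(x)-b,e\rangle\le0$, with $j\in I(x)$. Since $e$ is arbitrary, separation shows that $b\in\mathcal B(x)$. The reverse inclusion follows from the convexity of $\mathcal G(x)$.

Include $\alpha$ and the endpoints of $K$ among the parameters. Applying Theorem 1 to the finitely many level sets of $\chi$ proves (8). Polynomials of bounded degree form one semialgebraic family, which gives $C=C(N,m,s,d)$.

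For the regularity assertion, apply Theorem 1 to the cells of a decomposition on which $v$ is $C^k$. While the solution stays in one cell, the equation $\dot x=v(x)$ makes it $C^k$.

For Corollary 1, strong monotonicity gives $\|x(t)-\bar x\|\le e^{-\mu t}\|x(0)-\bar x\|$. Taking $T=\mu^{-1}\log(1/\epsilon)$ proves the first assertion.

Next, apply Theorem 1 to the sets $\{x:v_i(x)>c\}$, with $c$ as a parameter. Integrating the number of level crossings over $c$ bounds the variation of $v(x(t))$ on an interval of length $1/\mu$ by $C(1+L/\mu)\sup\|v\|$. Lemma 2a), with constant $-\mu$, gives $\|v(x(t))\|\le e^{-\mu t}\|v(x(0))\|$. Summing over consecutive intervals finishes the proof. ■

### F. Proofs of Lemma 3 and Theorem 3

Apply the construction of Appendix E to $-F$. Decompose the subset of $U$ where $F_i=\partial_{x_i}f_i$ is not a singleton into $C^1$ cells of constant mode. Since $F(x)$ is a product, it contains two vectors whose difference is a nonzero multiple of the $i$th coordinate vector. By Lemma 1a), applied on a small box, that vector is normal to the cell. Hence $x_i$ is constant on each cell, which gives the finite set $S_i$.

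For $c\notin S_i$, the map $F_i(c,\cdot)$ is single-valued, locally bounded, and has a closed graph. It is therefore a continuous selection of $\ell_f$-Lipschitz functions on the corresponding slice of $K$. A segment splits into finitely many intervals on each of which one piece is selected. Thus $F_i(c,\cdot)$ is $\ell_f$-Lipschitz on the slice.

If $x_i<x_i'$, choose $c\in(x_i,x_i')\setminus S_i$. By convexity in the $i$th variable,

$$r'\ge F_i(c,x'_{-i})\ge F_i(c,x_{-i})-\ell_f\|x-x'\|\ge r-\ell_f\|x-x'\|.$$

This proves (12). The case $x_i>x_i'$ is symmetric, and the case $x_i=x_i'$ is trivial.

For Theorem 3, use the coordinates $\hat y_{ij}=y_{ij}/\sqrt{\bar k_j}$. In these coordinates:

* The penalty term in (10) is the negative subdifferential of a convex function.
* By (12), the cost terms are one-sided Lipschitz with constant $\ell_f\max_i\bar k_i$.
* For $C^1$ constraints, $\nabla P_2$ is a continuous selection of $\ell_P$-Lipschitz maps. The penalty term in (11) is therefore Lipschitz with constant $\alpha\ell_P\max_i\bar k_i$.
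* The linear equations (9) retain their form.

The full system is thus one-sided Lipschitz on the scaled copy of $K^N$, with constant at most $C_NL_d$, where $C_N$ depends only on $N$. It is also one-sided Lipschitz, with some constant, on a neighborhood of that set.

Choose regions by specifying the pieces at $x,y_1,\dots,y_N$. The resulting fields are $C_NL_d$-Lipschitz, after enlarging $C_N$, and the argument of Appendix E puts the system in the form (5). Include all gains and graph weights among the parameters and apply Theorem 1. ■
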